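# Invariance Meets Confounding: Sharp Rates for Offline Mean-Field RL When the Behavior Policy Sees the Logged Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

An offline mean-field dataset records $N$ trajectories of one agent, together with $m$ sampled agents per step. We study the case where the behavior policy acts on this record. Consider the linear mean-embedding model of Chen et al. (2021), with uniform feature coverage, a fixed horizon $H\ge2$ and a fixed number $A\ge3$ of actions. We prove that the minimax suboptimality over all state spaces is $\Theta(N^{-1/2}+m^{-1/2})$. The rate $N^{-1/2}$, stated there for $m\ge\log(2/\delta)$, therefore requires $m$ of order $N$. The second term is a failure of identification. It persists with infinite data, a known behavior policy, a kernel of rank three and $\mathcal O(m^5)$ states. For problems with a single decision, we give three ways around it. With three actions, known action probabilities of at least $\kappa\le1/6$ give the sharp rate $N^{-1/2}+(m+\kappa N)^{-1/2}$. Once $m$ exceeds a constant, one agent hidden from the behavior policy restores the rate $N^{-1/2}$. With $k$ states and a known behavior policy, the error at infinite data is at most of order $\exp(-cm^2/(m+k))$.

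## 1 Introduction

Mean-field multi-agent reinforcement learning summarizes a large population by the distribution of its states. An offline dataset cannot contain this distribution, so it lists $m$ sampled agents instead. Chen et al. (2021) proposed the pessimistic algorithm SAFARI for this setting. They stated a suboptimality bound of order $N^{-1/2}$, up to logarithms, for finite-rank kernels, asking only that $m\ge\log(2/\delta)$.

Such a bound is plausible. Rewards and transitions are linear in the mean embedding, so sampling only adds measurement error to a linear regression. The classical remedy uses one part of the sample as an instrument for another part. This works if the logged action ignores the sample. However, the policies in that paper are introduced as functions of the empirical distribution of the other agents, and an agent that cannot see the whole population naturally acts on the agents it does see. We call this *reactive logging*. The action is then correlated with the measurement error.

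Reactive logging may look harmless. Everything that determines the action is recorded. The only missing quantity is the correlation between the action and one more draw from the population. For binary states, $m$ draws determine this correlation up to an error $e^{-\Omega(m)}$.

We show that on state spaces of size polynomial in $m$, the missing draw costs as much as making no correction at all. We construct two systems that produce identically distributed datasets but have opposite optimal actions, separated by a gap of order $m^{-1/2}$. Both have uniform feature coverage. Their optimal action ignores the population, so the obstacle lies entirely in the data. The construction stores shares of a secret in the agents' states. The logged agents reveal exactly one value of a hidden function, and any fewer reveal nothing about it.

We match this bound with a plug-in algorithm. For problems with a single decision, we also quantify how exploration, a hidden agent or a small state space reduces the error. The last result rests on a higher-order form of sample amplification.

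Section 2 discusses earlier work, Section 3 gives the model, and Section 4 gives the estimators. Section 5 states the bounds, and Section 6 lists what remains open. All proofs are in the appendices.

## 2 Related Work

• **Mean-Field RL from Sampled Agents.** Chen et al. (2021) combine the mean embeddings of Wang et al. (2020) with the pessimism of Jin et al. (2021). Anand et al. (2024) prove an $\widetilde{\mathcal O}(m^{-1/2})$ optimality gap for policies learned on subsystems of $m$ agents. Makkar et al. (2026) learn mean-field representations offline from averages over sampled agents. We know of no earlier lower bound for reactive logging.

• **Latent Parameters and Selection.** Robbins (1956) observed that a posterior mean after $m$ Bernoulli trials involves the law of $m+1$ trials. Tian et al. (2017) and Vinayak et al. (2019) show that $m$ trials per unit determine a mixing distribution to Wasserstein error $\Theta(1/m)$. The closest work on selection is Eckles et al. (2020), where treatment is a threshold of a noisy scalar measurement. They note that binomial measurements give only partial identification. Our outcome model is linear, and we find the worst-case loss over all assignment rules. Our estimators use standard instrumental variables (Fuller, 1987) and inverse probability weights (Horvitz and Thompson, 1952).

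• **Secret Sharing and Sample Amplification.** Our construction adapts polynomial secret sharing (Shamir, 1979) and the idea of conditional disclosure (Gertner et al., 2000). Axelrod et al. (2020) show that $m$ draws on $k$ symbols can be turned into $m+1$, with small constant error, once $m\gtrsim\sqrt k$. Lemma 6 uses signed weights to make the error exponentially small. For two symbols, exponential closeness of laws that agree on $m$ draws follows from Bogdanov et al. (2019).

**Notation:** Throughout, $n=m+1$. We write $\mathcal M(\mathcal S)$ for the distributions on $\mathcal S$, and $\mathrm{clip}_t$ for truncation to $[-t,t]$. Matrix norms are operator norms.

## 3 Mean-Field RL with Reactive Logging

The state space $\mathcal S$ is compact, and there are $A<\infty$ actions. A meta state is a pair $\omega=(s,d)\in\mathcal S\times\mathcal M(\mathcal S)$. A known feature map $\psi$ defines the embedding $\mu(\omega,a)=\mathbb E_{s'\sim d}\,\psi(s,s',a)$. As in Chen et al. (2021),
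$$r_h(\omega,a)=\langle\mu(\omega,a),\theta_h\rangle,\qquad p_h(\omega'\mid\omega,a)=\langle\mu(\omega,a),v_h(\omega')\rangle .$$
Hence the Bellman backup $\mathbb B_hV=r_h+\mathbb P_hV$ of any bounded $V$ is linear in $\mu$.

**Dataset** We observe $N$ independent trajectories with an unknown initial law. At step $h$, the *record* $Z_h=(s_0,s_1,\dots,s_m)$ consists of the agent's own state $s_0$ and $m$ fresh independent draws from $d_h$. The action is drawn from $\bar\pi_h(\cdot\mid Z_h)$, and the reward $r_h(\omega_h,a_h)$ is observed exactly. The next meta state is drawn from $p_h(\cdot\mid\omega_h,a_h)$. We write $\widehat\omega_h$ for $\omega_h$ with $d_h$ replaced by the empirical law of the $m$ draws, and set $\widehat\mu_h=\mu(\widehat\omega_h,a_h)$.

The learned policy $\widehat\pi$ may use the true meta state. Its loss is $\mathtt{SubOpt}(\widehat\pi;\omega)=V_1^*(\omega)-V_1^{\widehat\pi}(\omega)$.

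**Assumption 1** (Boundedness)**.** $\|\psi\|\le1$ and $|r_h|\le1$.

**Assumption 2** (Coverage)**.** $\Sigma_h:=\mathbb E_{\bar\pi}[\mu(\omega_h,a_h)\mu(\omega_h,a_h)^\top]\succeq c_{\min}I$ for every $h$.

The latter is Assumption 4 of Chen et al. Since $\operatorname{tr}\Sigma_h\le1$, it forces the feature dimension to be at most $1/c_{\min}$.

A behavior policy is *$\kappa$-exploratory* if $\bar\pi_1(a\mid Z)\ge\kappa$ for all $a$ and $Z$. A problem has a *single decision* if, at all meta states reachable after step 1, rewards and transitions do not depend on the action.

## 4 Value Iteration from Moment Equations

Let $B=H/\sqrt{c_{\min}}$. Each estimator forms a matrix $\widehat G$ and a vector $\widehat b$ by averaging over trajectories, and then solves
$$\widehat w\in\operatorname*{argmin}_{\|w\|\le B}\|\widehat Gw-\widehat b\|.\tag{1}$$

**Algorithm 1** (Plug-in value iteration). Split the data into $H$ folds of size $\lfloor N/H\rfloor$, and set $\widehat V_{H+1}=0$. For $h=H,\dots,1$:

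1. On fold $h$, average $\widehat\mu_h\widehat\mu_h^\top$ to get $\widehat G$, and average $\widehat\mu_h\,(r_h+\widehat V_{h+1}(\widehat\omega_{h+1}))$ to get $\widehat b$.
2. Solve (1) for $\widehat w_h$, and set $\widehat Q_h=\mathrm{clip}_{H-h+1}\langle\mu,\widehat w_h\rangle$.
3. Let $\widehat\pi_h$ be greedy for $\widehat Q_h$, and set $\widehat V_h=\max_a\widehat Q_h$.

**Single-Decision Estimators** Let $U$ be the total reward of a trajectory. All other symbols refer to step 1. We solve (1) once, using one of the following pairs, and act greedily for $\langle\mu,\widehat w\rangle$.

| Estimator | Summand of $\widehat G$ | Summand of $\widehat b$ |
|---|---|---|
| (a) Weighting | $\sum_{a'}\psi(s_0,s_1,a')\psi(s_0,s_2,a')^\top$ | $\psi(s_0,s_1,a)\,U/\bar\pi(a\mid Z)$ |
| (b) Hidden agent | $\widehat\mu\,\psi(s_0,s_{m+1},a)^\top$ | $\widehat\mu\,U$ |
| (c) Amplification | $\sum_{l=1}^R(-1)^{l-1}\binom Rl\Phi(s_0;\mathbf s^{(l)})$ | $\widehat\mu\,U$ |

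In (b), $s_{m+1}$ is an extra draw from $d$ that is logged but not shown to $\bar\pi$. In (c), $\mathbf s^{(l)}$ is a uniformly random ordering of the list $(s_1,\dots,s_{n-l},s_1,\dots,s_l)$, and
$$\Phi(s_0;x_1,\dots,x_n)=\sum_{a}\bar\pi(a\mid s_0,x_1,\dots,x_m)\Big(\frac1m\sum_{i=1}^m\psi(s_0,x_i,a)\Big)\psi(s_0,x_n,a)^\top .$$

## 5 Minimax Suboptimality

Each lower bound uses two models, indexed by $\sigma=\pm1$. The models share three actions, a feature map in $\mathbb R^3$, and a behavior policy that is symmetric in the logged states. The learner knows all of these. Both models satisfy Assumptions 1 and 2 with $c_{\min}=10^{-4}$. For $N\ge403$, they also satisfy Assumptions 1–4 of Chen et al. with a finite spectrum. In Theorems 1–3, $c$ and $C$ are positive absolute constants.

**Theorem 1.** Let $H\ge2$, $m,N\ge1$ and $0\le\kappa\le1/6$. There are two single-decision models as above, with $|\mathcal S|\le Cm^5$ and a $\kappa$-exploratory behavior policy, such that every algorithm satisfies
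$$\frac12\sum_{\sigma=\pm1}\mathbb E_\sigma\,\mathtt{SubOpt}(\widehat\pi;\omega)\ \ge\ c\Big(\frac1{\sqrt N}+\frac1{\sqrt{m+\kappa N}}\Big).$$
This holds at every $\omega$ in the support of either initial law. For $\kappa=0$, there is also a pair with identically distributed datasets for which the left side is at least $c/\sqrt m$ for all $N$.

On a larger state space, the obstruction needs neither dynamics nor reward noise.

**Theorem 2.** Let $H=1$ and $m\ge1$. There are two models as above, with a finite state space and a deterministic behavior policy, whose datasets are identically distributed for all $N$. At every $\omega$ in the support of either initial law, every algorithm satisfies $\frac12\sum_\sigma\mathbb E_\sigma\mathtt{SubOpt}(\widehat\pi;\omega)\ge c/\sqrt m$.

The next two theorems give the upper bounds.

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $N\ge H$. For any behavior policy, known or not, Algorithm 1 satisfies
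$$\mathbb E\sup_\omega\mathtt{SubOpt}(\widehat\pi;\omega)\le \frac{CH^2}{c_{\min}^{3/2}}\Big(\sqrt{\frac HN}+\sqrt{\frac Am}\Big).$$

**Theorem 4.** Consider a single-decision problem under Assumptions 1 and 2. Up to a factor depending only on $(A,H,c_{\min})$, the quantity $\mathbb E\sup_\omega\mathtt{SubOpt}(\widehat\pi;\omega)$ is at most:

- **(a)** $(\kappa N)^{-1/2}$ for the weighting estimator, if $m\ge2$ and $\bar\pi$ is known and $\kappa$-exploratory with $\kappa>0$;
- **(b)** $N^{-1/2}$ for the hidden-agent estimator, if $m\ge4A/c_{\min}^2$;
- **(c)** $2^RN^{-1/2}+\big(8R(k+2R)/n^2\big)^{R/2}$ for the amplification estimator with any integer $1\le R\le n/4$, if $|\mathcal S|\le k$, $m\ge4A/c_{\min}^2$ and $\bar\pi$ is known.

**Corollary 1.** Fix $H\ge2$, $A=3$ and $c_{\min}\le10^{-4}$, and let constants depend on them. Suppose Assumptions 1 and 2 hold.

1. The minimax expected suboptimality over all problems is $\Theta(N^{-1/2}+m^{-1/2})$. The same holds for any fixed $A\ge3$.
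2. Over single-decision problems with a known $\kappa$-exploratory policy, where $\kappa\le1/6$ and $m\ge2$, it is $\Theta\big(N^{-1/2}+(m+\kappa N)^{-1/2}\big)$.
3. Consider single-decision problems with a known policy and at most $k$ states, as $N\to\infty$. Error $\varepsilon<1/2$ is attainable if
$$m\ge C\min\big\{\varepsilon^{-2},\ \sqrt{k\log(1/\varepsilon)}+\log(1/\varepsilon)\big\},$$
and it is unattainable if $m\le c\min\{\varepsilon^{-2},k^{1/5}\}$.

**Consequences for SAFARI** Take the models of Theorem 2 with $m$ large and fixed. The matrix $\mathbb E[\widehat\mu\widehat\mu^\top]$ is within $2\sqrt{3/m}$ of $\Sigma_1$, so it is positive definite. The penalty $\Gamma_1$ of SAFARI therefore tends to zero in probability as $N\to\infty$. Yet for each $N$, in one of the two models, the suboptimality is $\Omega(m^{-1/2})$ with probability at least $1/2$. Thus Theorem 1 of Chen et al. fails under reactive logging.

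Their display (26) applies the Cauchy–Schwarz inequality to a sum of $N$ terms and omits a factor $\sqrt N$. The proof of their Corollary 1 also uses the condition $m\ge32N^2\log(4H/\delta)$, which the statement omits. Our bounds do not conflict with that regime. They show that $m\gtrsim N$ is necessary and sufficient for the rate $N^{-1/2}$.

**Impact of the State Space** Take $R=\lfloor n^2/(64(n+k))\rfloor$ in Theorem 4(c). As $N\to\infty$, the error is
$$\mathcal O\Big(\exp\Big(-\frac{n^2}{64(n+k)}\Big)\Big).\tag{2}$$
Thus, in single-decision problems, the barrier is smaller than any power of $1/m$ when $k=o(m^2/\log m)$. It has full size $m^{-1/2}$ when $k\ge Cm^5$. The rank of the kernel plays no part in this transition.

**Technical Overview** Each agent carries a bit whose population mean is $\pm\eta$, with $\eta\asymp m^{-1/2}$. The outcome is this mean plus an action effect $\sigma\tau a$. We arrange that, given the record, the expected population mean is shifted by $-\sigma\tau a$. The two effects then cancel.

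The difficulty is that the record's own law must not reveal $\sigma$. If the logged agents revealed a fixed secret, invisibility would impose one constraint for each value of the bit sum $J$. We instead let them reveal only the value at $J$ of a hidden affine function. The constraints then decouple, and a Fourier argument realizes them all on a small alphabet.

## 6 Conclusion

Under reactive logging and uniform feature coverage, the plug-in error $m^{-1/2}$ cannot be improved in the worst case. In a single-decision problem, logging one agent that the behavior policy did not see removes it.

Several questions remain open. We do not locate the transition between roughly $m^2$ and $m^5$ states. Theorem 4 does not cover several decisions, where the next value is nonlinear in the population. We have not optimized the dependence on $H$, $A$ and $c_{\min}$. Finally, our hard behavior policies decode secret shares, and simpler classes of policies may allow better rates.

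## A Proof of Theorem 1

The supporting lemmas are proved in Appendix D.

**Step 1: Features and Reduction to Testing.** The actions are $-1,0,1$. There are two terminal states $c_{\pm1}$, on which we set $b=0$. Every other state $s$ carries a bit $b(s)\in\{\pm1\}$. Define $\psi=(1,f,a)/\sqrt3$, where
$$f(s,s',a)=\begin{cases}y& s=c_y,\\ b(s')& s\text{ nonterminal},\ a\ne0,\\ -1& s\text{ nonterminal},\ a=0.\end{cases}$$
Then $\mu=(1,u,a)/\sqrt3$, with $u=u(\omega,a)=\mathbb E_{s'\sim d}f(s,s',a)$. Call $(s,d)$ a *test state* if $s$ is nonterminal and $|\mathbb E_db|\le1/2$.

**Lemma 1.** (i) Suppose $\omega_1$ is always a test state and each action has probability at least $1/32$ at step 1. Then $\Sigma_1\succeq10^{-4}I$.

(ii) Suppose model $\sigma$ has $Q_1^*=\lambda(u+\sigma\tau a)$, with $\lambda\ge1/(2\sqrt3)$ and $0<\tau\le1/2$. Suppose the two dataset laws are within total variation distance $1/2$. Then $\frac12\sum_\sigma\mathbb E_\sigma\mathtt{SubOpt}(\widehat\pi;\omega)\ge\tau/7$ at every test state.

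Let $\omega^y=(c_y,\delta_{c_y})$. In model $\sigma$, set
$$p_1(\omega^y\mid\omega,a)=\tfrac12+\tfrac y4(u+\sigma\tau a),\qquad p_h(\omega^y\mid\omega,a)=\tfrac12(1+yu)\quad(h\ge2).$$
The only nonzero reward is $r_H=u/\sqrt3$. These are linear in $\mu$, with $\|\theta_h\|\le1$ and $\sum_y\|v_h(\omega^y)\|\le\sqrt6$. The effective dimension of Chen et al. is at least $\log(1+N)$, so their Assumption 3 holds for $N\ge403$.

Step 1 produces an outcome $Y=\pm1$ with conditional mean $(u+\sigma\tau a)/2\in[-\frac34,\frac34]$, and the system then stays at $\omega^Y$. The problem thus has a single decision, and $Q_1^*=(u+\sigma\tau a)/(2\sqrt3)$. After step 1, let $\bar\pi$ be uniform, which gives $\Sigma_h\succeq I/12$. A trajectory then carries no information beyond $(Z,a,Y)$ from step 1.

**Step 2: Sharing an Affine Function.** Choose a prime $p$ with $10n<p\le20n$, and identify $\mathbb F_p$ with the integers in $(-p/2,p/2)$. Let $\mathbb F$ be the field with $p^3$ elements. Fix an $\mathbb F_p$-linear map $\ell:\mathbb F\to\mathbb F_p$ with $\ell(1)=1$, and put $\mathcal I=\ker\ell$.

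A *point* is an element $t=b+\iota$ with $b\in\{\pm1\}$ and $\iota\in\mathcal I$. Its bit is $b=\ell(t)$. Given $\alpha_0,\alpha_1\in\mathbb F_p$, draw the polynomial
$$g(t)=\alpha_1t^n+(\alpha_0+\iota_0)t^{n-1}+\sum_{i=0}^{n-2}\gamma_it^i,\tag{3}$$
where $\iota_0\in\mathcal I$ and $\gamma_i\in\mathbb F$ are independent and uniform.

Call a list of $n$ points $t_0,\dots,t_m$ *regular* if they are distinct, and let $J$ be the sum of their bits. For a regular list and values $z\in\mathbb F^n$, interpolate the pairs $(t_i,z_i)$ by a polynomial of degree less than $n$. Let $X(t,z)$ be the image under $\ell$ of its coefficient of $t^{n-1}$.

**Lemma 2.** For a regular list, $(g(t_i))_i$ is uniform on $\{z:X(t,z)=\alpha_0+\alpha_1J\}$. For any other list, its law does not depend on $(\alpha_0,\alpha_1)$.

The nonterminal states are the pairs $(t,z)$ of a point and an element of $\mathbb F$. Hence $|\mathcal S|=2p^5+2$. Put
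$$\eta=\frac1{2\sqrt n},\qquad\zeta=\operatorname{artanh}\eta\le\frac1{\sqrt n}.$$
The initial meta state is drawn as follows. Draw a uniform sign $\xi$, then $(\alpha_0,\alpha_1)$ from a law specified in Step 3, and then $g$ from (3). Let $d$ be the law of $(t,g(t))$, where $t=b+\iota$, the bit $b$ has mean $\xi\eta$, and $\iota$ is independent and uniform. Finally draw $s_0\sim d$.

This is a test state, and the record consists of $n$ independent draws from $d$. Given $\xi$, a list of points has probability
$$(2|\mathcal I|)^{-n}(1-\eta^2)^{n/2}e^{\xi\zeta J}.\tag{4}$$
The $\iota_i$ are distinct with probability at least $1-\binom n2/p^2\ge199/200$, independently of the bits.

**Step 3: Choosing the Affine Function.** For a function on $\mathbb F_p$ or $\mathbb F_p^2$, let $\|\cdot\|_{\rm W}$ be the sum of the absolute values of the coefficients in its expansion in characters.

**Lemma 3.** Let $\Theta:\mathbb F_p^2\to\mathbb R$ satisfy $\|\Theta\|_{\rm W}\le1$ and $\sum_x\Theta(j,x)=0$ for all $j$. There is a law of $(\alpha_0,\alpha_1)$ such that, for all $j$ and $x$,
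$$\mathbb P(\alpha_0+\alpha_1j=x)=\big(1+\Theta(j,x)\big)/p.$$

**Lemma 4.** Let $1\le L\le p$. Suppose $\varphi:\mathbb F_p\to\mathbb R$ is supported on $\mathcal O(L)$ points, with $|\varphi|=\mathcal O(1)$ and $|\varphi(j+1)-\varphi(j)|=\mathcal O(1/L)$. Then $\|\varphi\|_{\rm W}=\mathcal O(1)$.

Set $L=2\sqrt n$, and define
$$\Lambda(j)=\min\{1,\max\{0,2-|j|/L\}\},\qquad\varphi_\xi(j)=\xi e^{-\xi\zeta j}\cosh(\zeta j)\Lambda(j),$$
$$\chi(x)=\mathrm{clip}_1\big(\sqrt2\sin(2\pi x/p)\big).$$
Since $\zeta L\le2$, Lemma 4 applies to $\varphi_\xi$ at scale $L$. It also applies to $\chi$ at scale $p$. The function $\chi$ is odd, so it sums to zero. Hence there is an absolute constant $\rho_0\in(0,1/2]$ such that, for $0\le\rho\le\rho_0$, Lemma 3 applies to
$$\Theta(j,x)=-\sigma\rho\,\varphi_\xi(j)\chi(x).$$
We use the resulting law of $(\alpha_0,\alpha_1)$ given $\xi$ in model $\sigma$.

Put $q(Z)=\Lambda(J)\chi(X)$ for regular records, and $q(Z)=0$ otherwise. By Lemma 2 and (4), the joint probability of $(\xi,Z)$ equals
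$$e^{\xi\zeta J}-\sigma\rho\,\xi\cosh(\zeta J)\,q(Z),$$
times a factor that depends on neither $\xi$ nor $\sigma$. Summing over $\xi$ removes the second term. Thus **the law of $Z$ is the same in both models**, and $X$ is uniform given a regular list of points. On the other hand,
$$\mathbb E_\sigma[\xi\mid Z]=\tanh(\zeta J)-\sigma\rho\,q(Z).\tag{5}$$

**Step 4: Behavior Policy and Coverage.** With probability $3\kappa$, the behavior policy plays a uniform action. Otherwise it plays $q(Z)$ if $|q(Z)|=1$, and plays $0$ if not. This policy is symmetric and $\kappa$-exploratory.

We have $\mathbb EJ^2\le n+n^2\eta^2=5n/4$, so $\mathbb P(|J|>L)\le5/16$. With probability at least $1/2$, the record is therefore regular and $\Lambda(J)=1$. Each of the sets $\{\chi=1\}$, $\{\chi=-1\}$ and $\{|\chi|<1\}$ has at least $p/8$ elements. Since $1-3\kappa\ge1/2$, each action has probability at least $1/32$. Lemma 1(i) gives coverage.

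**Step 5: Indistinguishability.** Set $\tau=\rho\eta+\tau_0$. The pair $(Z,a)$ has the same law in both models. If $a=0$, the conditional mean of $Y$ is $-1/2$ in both. If $a\ne0$, then (5) gives
$$\mathbb E_\sigma[Y\mid Z,a]=\tfrac12\eta\tanh(\zeta J)+\tfrac\sigma2\big(\rho\eta\,(a-q(Z))+\tau_0a\big).$$
The event $\{a\neq0,\ a\ne q(Z)\}$ has probability at most $2\kappa$. On it, the two means differ by at most $2\rho\eta+\tau_0$. Off it, they differ by at most $\tau_0$.

For two signs with means $x,x'\in[-\frac34,\frac34]$, the Kullback–Leibler divergence is at most $(x-x')^2/(1-x'^2)\le3(x-x')^2$. The divergence between the datasets is therefore at most
$$3N\big(\tau_0^2+2\kappa(2\rho\eta+\tau_0)^2\big)\le6N\tau_0^2+48\kappa N\rho^2\eta^2 .$$
Choose
$$\tau_0=\frac1{5\sqrt N},\qquad\rho\eta=\min\Big\{\rho_0\eta,\ \frac1{14\sqrt{\kappa N}}\Big\}.$$
Then $\tau\le1/2$ and the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$, and Lemma 1(ii) gives the bound. For $\kappa=0$, the choice $\tau_0=0$, $\rho=\rho_0$ makes the two laws identical. ∎

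## B Proof of Theorem 2

Keep the features, the points, and the constants $\eta,\zeta$ of Appendix A. In model $\sigma$, the reward is $r_1=(u+\sigma\eta a)/\sqrt6$. This corresponds to $\theta_1=(0,1,\sigma\eta)/\sqrt2$. All transitions lead to one fixed meta state.

Draw a uniform sign $\xi$. Then draw a table $T:\{-n,\dots,n\}\to\{-1,0,1\}$ with independent entries:
$$T(j)=\begin{cases}-\sigma\xi&\text{with probability }\tfrac12\min\{1,e^{-2\xi\zeta j}\},\\ 0&\text{otherwise.}\end{cases}$$
For each $j$, independently draw $\alpha_{1,j}$ uniformly from $\mathbb F_p$, put $\alpha_{0,j}=T(j)-\alpha_{1,j}j$, and draw $g_j$ from (3). A nonterminal state is now a point together with $2n+1$ field elements. Let $d$ be the law of $(t,(g_j(t))_j)$, with $t$ drawn as before, and let $s_0\sim d$.

By Lemma 2, a regular record reveals exactly the values
$$X_j=T(j)+\alpha_{1,j}(J-j).$$
Here $X_J=T(J)$. The other $X_j$ are independent and uniform, because $0<|J-j|<p$. So, given the points and $T(J)$, the record is independent of everything else. The shares in an irregular record are independent of $(\xi,T)$ given the points.

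The behavior policy plays $X_J$ if the record is regular and $X_J\in\{\pm1\}$. Otherwise it plays $0$.

Fix a regular list of points and $a\in\{\pm1\}$. The event $T(J)=a$ forces $\xi=-\sigma a$. By (4), the joint probability of this list and this action is
$$\tfrac14(2|\mathcal I|)^{-n}(1-\eta^2)^{n/2}e^{-\zeta|J|},\tag{6}$$
which does not depend on $\sigma$. The reward on this event is $(\xi\eta+\sigma\eta a)/\sqrt6=0$. In every other case, the action is $0$ and the reward is $-1/\sqrt6$. The law of the points is also the same in both models. Hence the datasets are identically distributed.

Action $0$ has probability at least $1/2$. For uniform bits, $\mathbb E|J|\le\sqrt n$. Summing (6) and applying Jensen's inequality, each nonzero action has probability at least $\frac14\cdot\frac{199}{200}\cdot\frac78\cdot e^{-1}>\frac1{32}$. Both parts of Lemma 1 now apply, with $\tau=\eta$. ∎

## C Proofs of the Upper Bounds

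**Lemma 5.** Suppose $Gw=b$, $\|w\|\le B$, and the smallest singular value of $G$ is at least $c_{\min}/2$. Then the solution of (1) satisfies
$$\|\widehat w-w\|\le\frac4{c_{\min}}\big(B\|\widehat G-G\|+\|\widehat b-b\|\big).$$

We use three further facts. First, if $|\langle\mu,w\rangle|\le H$ everywhere, then Assumption 2 gives $\|w\|\le B$. Second, the error $\Delta_h=\max_a\|\mu(\widehat\omega_h,a)-\mu(\omega_h,a)\|$ satisfies $\mathbb E\Delta_h\le\sqrt{A/m}$, because each of the $A$ terms has mean square at most $1/m$. Third, an average of $N$ independent copies of a vector or matrix has expected error at most $N^{-1/2}$ times the root mean square of its Euclidean norm.

### C.1 Proof of Theorem 3

Condition on the folds used after step $h$, and write $\mathbb B_h\widehat V_{h+1}=\langle\mu,w_h\rangle$. This function is bounded by $H-h+1$, so $\|w_h\|\le B$. Take $G=\Sigma_h$ and
$$b=\Sigma_hw_h=\mathbb E\big[\mu(\omega_h,a_h)\,(r_h+\widehat V_{h+1}(\omega_{h+1}))\big].$$
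Replacing true meta states by empirical ones changes the summand of $\widehat G$ by at most $2\Delta_h$. It changes the summand of $\widehat b$ by at most $H\Delta_h+B\Delta_{h+1}$. Lemma 5 gives
$$\mathbb E\|\widehat w_h-w_h\|\le\frac{CB}{c_{\min}}\Big(\sqrt{\frac HN}+\sqrt{\frac Am}\Big).$$
Clipping does not increase the error, so $|\widehat Q_h-\mathbb B_h\widehat V_{h+1}|\le\|\widehat w_h-w_h\|$. By backward induction, both $|\widehat V_1-V_1^*|$ and $|\widehat V_1-V_1^{\widehat\pi}|$ are at most $\sum_h\|\widehat w_h-w_h\|$. Adding these bounds proves the theorem. ∎

### C.2 Proof of Theorem 4

Write $Q_1^*=\langle\mu,w\rangle$, so that $\|w\|\le B$. Since there is a single decision, $\mathbb E[U\mid\omega,Z,a]=\langle\mu(\omega,a),w\rangle$ and $\mathtt{SubOpt}\le2\|\widehat w-w\|$. In each case we apply Lemma 5.

**(a)** Take $G=\sum_a\mathbb E[\mu(\omega,a)\mu(\omega,a)^\top]\succeq\Sigma_1$. Given $\omega$, the draws $s_1,s_2$ are independent, so $\mathbb E\widehat G=G$. The weights cancel the behavior policy, so $\mathbb E\widehat b=Gw$. The summands of $\widehat G$ are bounded by $A$, and those of $\widehat b$ have second moment at most $H^2A/\kappa$. This proves (a).

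**(b)** Take $G=\mathbb E[\widehat\mu\,\mu(\omega,a)^\top]$. Then $\|G-\Sigma_1\|\le\sqrt{A/m}\le c_{\min}/2$ and $\mathbb E\widehat b=Gw$. Given $\omega$, the hidden draw is independent of $(Z,a)$, so $\mathbb E\widehat G=G$. All summands are bounded, which proves (b).

**(c)** Keep $G$ and $\widehat b$ from (b). Then $G=\mathbb E\,\Phi(s_0;x_1,\dots,x_n)$ for independent $x_i\sim d$. The next lemma simulates the missing draw.

**Lemma 6** (Signed amplification)**.** Let $d$ be a law on at most $k$ symbols, and let $1\le R\le n/4$. Take $n-l$ independent draws from $d$, duplicate the first $l$, and order the resulting list uniformly at random. Call its law $\nu_l$, so that $\nu_0=d^{\otimes n}$. Then
$$\Big\|\sum_{l=0}^R(-1)^l\binom Rl\nu_l\Big\|_1\le\Big(\frac{8R(k+2R)}{n^2}\Big)^{R/2}.$$

Since $\|\Phi\|\le1$, applying the lemma conditionally on $\omega$ bounds $\|\mathbb E\widehat G-G\|$ by the same quantity. The summands of $\widehat G$ have Euclidean norm at most $2^R$. This proves (c). ∎

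### C.3 Proof of Corollary 1

Part 1 combines Theorem 1 at $\kappa=0$ with Theorem 3. For $A>3$, add unplayed copies of action $0$. The case $N<H$ is trivial, because $\mathtt{SubOpt}\le2H$.

For part 2, use whichever of Theorems 3 and 4(a) gives the smaller bound, together with Theorem 1.

For part 3, let $R=\lfloor n^2/(64(n+k))\rfloor$. If $R\ge1$, then $R\le n/4$ and $8R(k+2R)/n^2\le1/8$. The second term in Theorem 4(c) is then at most $e^{-R}$, which gives (2). If $R=0$, then (2) is trivial. The upper bound follows from (2) and Theorem 3. The lower bound follows from the last sentence of Theorem 1. ∎

## D Proofs of Supporting Lemmas

### D.1 Proof of Lemma 1

(i) Conditionally on $a=1$, $a=-1$ and $a=0$, the means of $\sqrt3\mu$ are $(1,u_+,1)$, $(1,u_-,-1)$ and $(1,-1,0)$, with $|u_\pm|\le1/2$. Let $M$ have these rows. Then $|\det M|=2+u_++u_-\ge1$ and $\|M\|\le3$, so its smallest singular value is at least $1/9$. By Jensen's inequality, $\Sigma_1\succeq M^\top M/96\succeq I/7776$.

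(ii) At a test state, action $\sigma$ is optimal. Action $-\sigma$ loses $2\lambda\tau$, and action $0$ loses $\lambda(1+\mathbb E_db+\tau)\ge2\lambda\tau$. Hence
$$\mathtt{SubOpt}(\widehat\pi;\omega)\ge\frac\tau{\sqrt3}\big(1-\widehat\pi_1(\sigma\mid\omega)\big).$$
The bound on total variation gives $\sum_\sigma\mathbb E_\sigma\widehat\pi_1(\sigma\mid\omega)\le3/2$. The average loss is therefore at least $\tau/(4\sqrt3)\ge\tau/7$. ∎

### D.2 Proof of Lemma 2

For distinct points, the interpolant is $g(t)-\alpha_1\prod_i(t-t_i)$. Its coefficient of $t^{n-1}$ is $\alpha_0+\iota_0+\alpha_1\sum_it_i$. This is uniform on $\ell^{-1}(\alpha_0+\alpha_1J)$, and the lower coefficients are independent and uniform. Interpolation is a bijection, so the first claim follows.

At $n-1$ or fewer distinct points, the coefficients $\gamma_0,\dots,\gamma_{n-2}$ already make the values independent and uniform. ∎

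### D.3 Proof of Lemma 3

The zero-sum condition removes all characters that are constant in $x$. Taking real parts, we can write
$$\Theta(j,x)=\sum_{f\in\mathbb F_p}\sum_{f'\ne0}w_{f,f'}\cos\big(2\pi(fj+f'x)/p+\vartheta_{f,f'}\big),$$
with $w_{f,f'}\ge0$ and $\sum w_{f,f'}\le1$.

With probability $w_{f,f'}$, set $\alpha_1=-f/f'$ and draw $\alpha_0$ with mass function
$$\big(1+\cos(2\pi f'\alpha_0/p+\vartheta_{f,f'})\big)/p.$$
This sums to one because $f'\ne0$. With the remaining probability, set $\alpha_1=0$ and draw $\alpha_0$ uniformly. In component $(f,f')$, the event $\alpha_0+\alpha_1j=x$ is the event $f'\alpha_0=fj+f'x$. Summing over the components gives the claim. ∎

### D.4 Proof of Lemma 4

This is the usual Carlson–Beurling argument. Let $\widehat\varphi(f)$ be the Fourier coefficients, and put $w_f=1+L^2|e^{2\pi if/p}-1|^2$. Parseval's identity gives
$$\sum_fw_f|\widehat\varphi(f)|^2=\frac1p\sum_j\Big(\varphi(j)^2+L^2(\varphi(j+1)-\varphi(j))^2\Big)=\mathcal O(L/p).$$
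For $|f|\le p/2$ we have $w_f\ge1+16L^2f^2/p^2$, so $\sum_f1/w_f=\mathcal O(p/L)$. The Cauchy–Schwarz inequality finishes the proof. ∎

### D.5 Proof of Lemma 5

Let $E=B\|\widehat G-G\|+\|\widehat b-b\|$. Since $\widehat w$ minimizes (1),
$$\|G(\widehat w-w)\|\le\|\widehat G\widehat w-\widehat b\|+E\le\|\widehat Gw-\widehat b\|+E\le2E.$$
Dividing by $c_{\min}/2$ gives the claim. ∎

### D.6 Proof of Lemma 6

Restrict to the support of $d$, and let $D$ be the law of $(x,x)$ for $x\sim d$. By the binomial theorem, the signed measure in the lemma is the symmetrization of
$$(d\otimes d-D)^{\otimes R}\otimes d^{\otimes(n-2R)}.$$
The density of $D-d\otimes d$ with respect to $d\otimes d$ is
$$P(x,x')=\frac{\mathbf 1\{x=x'\}}{d(x)}-1=\sum_{i=1}^{k'}e_i(x)e_i(x').$$
Here the $e_i$ form an orthonormal basis of the mean-zero functions in $L^2(d)$, and $k'<k$.

Up to sign, the signed measure therefore has density $\binom n{2R}^{-1}\sum_{|T|=2R}F_T$ with respect to $d^{\otimes n}$. The sum runs over subsets $T$ of the $n$ positions. The function $F_T$ is the average of $\prod_{\{i,j\}\in M}P(x_i,x_j)$ over the $(2R-1)!!$ perfect matchings $M$ of $T$. Distinct $F_T$ are orthogonal, because $P$ has mean zero in each argument.

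The inner product of the terms for $M$ and $M'$ counts the maps $T\to\{1,\dots,k'\}$ that are constant on every pair of both matchings. Fix $M$ and sum over $M'$. By Wick's formula, the result is $\mathbb E\|\mathbf g\|^{2R}=\prod_{i=0}^{R-1}(k'+2i)$, where $\mathbf g$ is standard Gaussian in $\mathbb R^{k'}$. The squared $L^2$ norm of the density is thus
$$\frac{\prod_{i=0}^{R-1}(k'+2i)}{(2R-1)!!\binom n{2R}}=\frac{2^RR!\prod_{i=0}^{R-1}(k'+2i)}{n(n-1)\cdots(n-2R+1)}\le\frac{(2R)^R(k+2R)^R}{(n/2)^{2R}}.$$
The $L^1$ norm is at most the $L^2$ norm, which proves the lemma. ∎
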